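# Switching between Hidden Markov Models that Know Their Age

Claude

*Autonomous unpublished manuscript*

## Abstract

To track the best expert is to compete with a reference that cuts the data into segments and chooses an expert for each. Koolen and Van Erven studied the *freezing* version of this problem, in which the chosen expert is a hidden Markov model that starts afresh on its segment. Their algorithm attains the fixed-share regret bound, and runs in linear time for finite-state models. But for models that depend on their own age, for instance through a decaying rate or a doubling schedule, its time is quadratic in the number of outcomes $T$.

We attain the same bound in time $\tilde O(TD)$ for all models with a bounded number of states per age. Here $D\le T$ is the size of a piecewise polynomial description of the age dependence. For piecewise analytic schedules this gives near-linear time, at an arbitrarily small cost in regret. A second algorithm handles slowly varying models with any number of states. Finally, we show that the order $TD$ is optimal up to subpolynomial factors, unless the orthogonal vectors hypothesis fails.

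## 1 Introduction

In *prediction with expert advice* we predict outcomes $x_1,x_2,\ldots$ one by one, each time after hearing the predictions of some experts. Our *regret* is the amount by which our cumulative loss exceeds that of a reference chosen in hindsight. The fixed-share algorithm of Herbster and Warmuth (1998) has small regret against references that use a different expert on each segment of the data, and its running time is linear in $T$.

### 1.1 Tracking Learning Experts

Koolen and Van Erven (2010) extended fixed share to experts that learn from their own segment only. Their experts are *expert hidden Markov models* (EHMMs), and they distinguish two references. A *sleeping* expert knows at what time its segment begins. A *freezing* expert starts its clock at the beginning of the segment.

Their algorithms $\mathsf{FS}^{\mathsf{sl}}$ and $\mathsf{FS}^{\mathsf{fr}}$ both achieve the fixed-share regret bound (see Theorem 1). The sleeping algorithm is always as fast as fixed share. The freezing algorithm is as fast in some cases, notably for finitely many hidden states, but the authors point out that it may otherwise be slower by a factor $T$. This remaining case is our subject.

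### 1.2 Experts that Know Their Age

The *age* of an expert counts the rounds since it was started. Many learning strategies depend on it.

**Example: Settling Down.** Consider a learner that follows one of two base experts, and at age $a$ redraws its choice with probability $1/\sqrt{a+1}$. One run of this learner takes constant time per round. But copies started at different times use different transition probabilities, so their weights cannot simply be added. In round $t$, $\mathsf{FS}^{\mathsf{fr}}$ therefore updates $t$ copies. The same happens for a learner that uses the doubling trick, or that passes through long stages of prescribed duration.

### 1.3 Fast Freezing

**Pruning Copies Is Not Enough.** The use of one copy per starting time goes back to Willems (1996). The established remedy keeps only a sparse set of copies (Willems and Krom, 1997; Hazan and Seshadhri, 2009; György, Linder and Lugosi, 2012). Its guarantee is relative to a *refinement* of the reference segmentation, with additional restarts. This does not give the freezing bound: if an expert predicts well only from age $T/2$ onwards, one additional restart can cost loss linear in $T$. We know of no earlier subquadratic algorithm that attains the freezing bound for the experts above.

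**Main Result: Freezing in Near-Linear Time.** We describe the age dependence of the experts by piecewise polynomials with $D$ matrix coefficients in total. With at most $k$ states per age, the predictions of $\mathsf{FS}^{\mathsf{fr}}$ can be computed exactly in $\tilde O(k^3TD)$ arithmetic operations. If we allow extra regret $\varepsilon$ per segment, the same count holds for *bit* operations, with polylogarithmic dependence on $1/\varepsilon$.

A second algorithm needs slowly varying transitions, but has no restriction on $k$. The table lists total running times for fixed $k$ and $\varepsilon$ and a fixed number of experts, omitting logarithms.

| Dependence on age | $\mathsf{FS}^{\mathsf{fr}}$ | This paper | Where |
|---|---|---|---|
| arbitrary, of description size $D$ | $T^2$ | $TD$ | Theorem 2 |
| analytic, or doubling schedule | $T^2$ | $T$ | Corollary 1 |
| smooth of order $\beta$ | $T^2$ | $T^{1+1/\beta}$ | Corollary 1 |
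| rates $(a+1)^{-\gamma}$, $0<\gamma\le1$, any number of states | $T$ copies | $T^{(1-\gamma)/2}$ copies | Theorem 3 |

**The Remaining Slowdown Is Necessary.** Under the orthogonal vectors hypothesis, the time $TD$ cannot be improved by any power of $T$, even with four states per age (Theorem 4). This applies to *every* algorithm that attains the regret bound, however it forms its predictions. Saving a factor $T^\delta$ in time costs essentially $\delta\log T$ in regret. So, under this hypothesis, freezing is inherently harder than sleeping.

**Origins of the Techniques.** Our recursion is an online form of the fast polynomial transform of Driscoll, Healy and Rockmore (1997); see Gu et al. (2016) for a general offline treatment. The dyadic tiling resembles relaxed multiplication (Van der Hoeven, 2002). To obtain a bound in bit operations we add a small amount of weight on fictitious copies of the experts, which keeps all intermediate quantities bounded.

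The second algorithm takes its dyadic lifetimes from the pruning methods above, but passes weight to neighbouring copies instead of forcing a restart. Neighbouring changepoint hypotheses are also merged, in other models, by Wilson, Nassar and Gold (2010) and Yang, Fearnhead and Grose (2026). Conditional lower bounds for hidden Markov models were given by Backurs and Tzamos (2017), for Viterbi decoding as a function of the number of states.

### 1.4 Overview

Section 2 fixes the setting. Section 3 reviews EHMMs and the known loss bound. Section 4 presents the two algorithms with their loss bounds and running times, and Section 5 proves the lower bound.

## 2 Preliminaries: Prediction With Expert Advice

In round $t$ every *base expert* $e$ announces a distribution $p_t^e$ on outcomes. We then announce our own distribution $p_t$, and $x_t$ is revealed.

**Log Loss.** Write $c_t=p_t(x_t)$. Our loss on the segment $s{:}t=\{s,\dots,t\}$ is $\ell(x_{s:t})=-\sum_{u=s}^t\log c_u$. A *segmentation* $\mathbb C$ is a partition of $1{:}T$ into segments.

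**Computation.** Our algorithms output predictions as lists of mixture weights. When counting *arithmetic operations* we use exact complex arithmetic with square roots, and reading an input costs one operation. When counting *bit operations* we assume that every numerical input can be read to $b$ significant bits in time polynomial in $b$. The notation $\tilde O$ hides factors polynomial in the logarithms of the size parameters and of $1/\varepsilon$. We use the following standard facts.

**Lemma 1.** *Consider multiplying two polynomials of degree at most $m$, or multiplying a vector by the matrix $(\cos j\theta_l)_{j,l=0}^m$ or its transpose, given the numbers $\cos\theta_l$. Each task takes $\tilde O(m)$ arithmetic operations. For inputs bounded by $2^b$, each can be done to absolute error $2^{-b}$ in $m\cdot\mathrm{poly}(b+\log m)$ bit operations.*

The exact statements follow from fast multiplication, multipoint evaluation at the points $e^{\mathrm i\theta_l}$, and series expansion of $\sum_l f_l/(1-e^{\mathrm i\theta_l}X)$ (Von zur Gathen and Gerhard, 2013, Chapters 8–10). For the bit complexity of multiplication and of the fast Fourier transform (FFT), see Moroz (2021, Propositions 1 and 2).

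Both matrix products reduce to FFTs as in Anderson and Dahleh (1996). Round each angle to a uniform grid of $O(m)$ points, leaving a remainder $|\phi_l|\le 1/m$. Expand $e^{\mathrm ij\phi_l}$ to $O(b+\log m)$ Taylor terms, and use one FFT for each term.

## 3 Expert Hidden Markov Models

An EHMM (Koolen and De Rooij, 2013) is a hidden Markov chain in which each state has a *production*: a distribution on base experts, by which it mixes their advice. We say that it has *width* $k$ if at each age at most $k$ states are reachable.

Number these states $1,\dots,k$, padding if necessary. The EHMM $h$ is then given by an initial distribution $\pi_h$, column-stochastic matrices $A(a)$ for the transition from age $a$ to age $a+1$, and the productions. Conversely, any such data define an EHMM on pairs (age, state).

Let $P_t(a)$ be the diagonal matrix of the probabilities that the states of age $a$ assign to $x_t$. We treat its entries as inputs. The freezing probability of a segment is
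$$h(x_{s:t})=\mathbf 1^{\mathsf T}P_t(t-s+1)\,A(t-s)\cdots A(2)P_{s+1}(2)\,A(1)P_s(1)\,\pi_h ,$$
and its loss is $\ell(h,x_{s:t})=-\log h(x_{s:t})$.

**Definition 1 (Description size).** A *description* of $h$ partitions the ages into intervals, called *pieces*, such that on each piece $I$:

- the production of each state does not depend on the age;
- $A$ agrees with a matrix polynomial of degree at most $r_I$, which is stochastic at every real point between the endpoints of $I$.

The polynomial is given by its Chebyshev coefficients on that interval. Singleton and infinite pieces have degree zero. The *size* of the description is $D_h(T)=\sum_{I:\,\min I\le T}(r_I+1)$.

Using singletons, *every* EHMM of width $k$ has a description of size $T$.

**Example 3.1 (Stages and Doubling).** A finite-state EHMM has size 1. A model that runs through $J$ such EHMMs, spending a prescribed number of rounds in each, has size at most $2J$, however long the stages are. A learner that resets and retunes a $k$-state EHMM at ages $1,2,4,\dots$ has size $O(\log T)$.

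**Example 3.2 (Decreasing Rates).** Fixed share with a decreasing switching rate (Koolen and De Rooij, 2013) has one state per base expert, and
$$A(a)=(1-\lambda(a))\,\mathbf I+\lambda(a)\,\pi_h\mathbf 1^{\mathsf T}.$$
We take $\lambda(a)=(a+1)^{-\gamma}$ with $0<\gamma\le 1$. We will see that this expert is dominated, up to a factor close to one, by an EHMM of polylogarithmic size.

### 3.1 Standard Freezing Loss Bound

Fix a set $\mathcal H$ of $n$ EHMMs, a prior $w$ on $\mathcal H$, and a switching rate $\alpha$. Put $\alpha_1=1$ and $\alpha_t=\alpha$ for $t\ge2$.

**Theorem 1 (Koolen and Van Erven, 2010).** *For all data, advice, segmentations $\mathbb C$ and choices $h_{\mathcal C}\in\mathcal H$, the loss of $\mathsf{FS}^{\mathsf{fr}}$ satisfies*
$$\ell(x_{1:T})\le\sum_{\mathcal C\in\mathbb C}\ell(h_{\mathcal C},x_{\mathcal C})+(T-1)\,\mathrm H(\alpha^*,\alpha)+\sum_{\mathcal C\in\mathbb C}-\log w(h_{\mathcal C}),\tag{1}$$
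*where $\alpha^*=\frac{|\mathbb C|-1}{T-1}$ and $\mathrm H(\alpha^*,\alpha)=-\alpha^*\log\alpha-(1-\alpha^*)\log(1-\alpha)$.*

We give a proof that we can reuse. It treats each segment separately, as Adamskiy et al. (2016) do for fixed share. Say that an algorithm has *slack* $\varepsilon$ if, for all $h\in\mathcal H$ and $s\le t$,
$$\ell(x_{s:t})\le\ell(h,x_{s:t})-\log\Big(w(h)\,\alpha_s\prod_{u=s+1}^t(1-\alpha_u)\Big)+\varepsilon.\tag{2}$$
Summing over segments shows that slack $\varepsilon$ implies (1) with $\varepsilon|\mathbb C|$ added.

Given the probabilities $c_t$ of any algorithm, put $G_t(a)=P_t(a)/c_t$. (For the algorithms below, $c_t$ vanishes only if the right-hand side of (1) is infinite for every reference, so we assume $c_t>0$.) Define the weight vector of the *copy* $(h,s)$ by
$$v_s(h,s)=\alpha_sw(h)\pi_h,\qquad v_{t+1}(h,s)=(1-\alpha_{t+1})A(a)G_t(a)\,v_t(h,s),\tag{3}$$
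where $a=t-s+1$. Unrolling (3) shows that (2) is equivalent to
$$\mathbf 1^{\mathsf T}G_t(a)\,v_t(h,s)\le e^{\varepsilon}.\tag{4}$$
We call multiplication by $G_t$ the *loss update*.

*Proof of Theorem 1.* $\mathsf{FS}^{\mathsf{fr}}$ mixes the predictions of all states of all copies with the weights $v_t$. By the definition of $c_t$, the weights sum to one after the loss update. By (3) they again sum to one in the next round. Hence (4) holds with $\varepsilon=0$. ∎

## 4 Fast Freezing for Learning Experts

We first group the copies into tiles, within which they can be updated together. We then state the algorithm and prove its guarantees.

### 4.1 Main Result: Construction of the Tiles

A *block* is a set $\{iN+1,\dots,(i+1)N\}$, where $i\ge0$ and $N$ is a power of two. Fix an expert. A *tile* is a maximal product $B\times S$ of two blocks of equal length $N$, such that the ages $t-s+1$ with $(t,s)\in B\times S$ all lie in a single piece. It is *open* in the rounds $t\in B$, and during these rounds it is responsible for the copies $s\in S$.

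Dyadic squares are nested or disjoint, so the tiles partition the pairs $(t,s)$ with $s\le t$. A tile that opens in round $\tau=\min B$ has $S\subseteq1{:}\tau$, and hence $N\le\tau$.

**Lemma 2.** *For each round, piece and side length $N$, at most six tiles are open.*

*Proof.* The round and $N$ determine $B$. The tile is then determined by the age $a^*=\min B-\min S+1$, which lies in the piece and is congruent to $1$ modulo $N$. By maximality, the enclosing dyadic square of side $2N$ contains an age outside the piece. All its ages differ from $a^*$ by less than $3N$. So $a^*$ is less than $3N$ from an endpoint of the piece, which leaves three values per endpoint. ∎

**Starting Times as Angles.** Fix a tile whose piece has degree $r$. Let
$$s(\theta)=\tfrac12(\min S+\max S)+\tfrac12(N-1)\cos\theta,$$
and for $s\in S$ choose $\theta_s$ with $s(\theta_s)=s$. The matrix $G_t=G_t(a)$ is the same for all ages in the piece. For $t\in B$ put
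$$M_t(\theta)=(1-\alpha_{t+1})\,A\big(t-s(\theta)+1\big)\,G_t .$$
By Definition 1, its entries are *nonnegative* cosine polynomials of degree at most $r$. We represent them as Laurent polynomials in $z=e^{\mathrm i\theta}$. Write $\Phi_{u,t}=M_{t-1}\cdots M_u$, with $\Phi_{t,t}=\mathbf I$.

If the copies enter the tile with vectors $v(s)$, we encode them by the formal series
$$F=\sum_{j\in\mathbb Z}z^j\sum_{s\in S}v(s)\cos j\theta_s.\tag{5}$$
This is the Fourier series of the vector measure that puts $v(s)/2$ at each of $\pm\theta_s$. For a matrix $\Phi$ of cosine polynomials, the constant coefficient of $\Phi F$ is $\sum_s\Phi(\theta_s)v(s)$. Such sums are all we need for prediction, because the copies in a tile share their productions.

**Ballast.** Adding $\eta\mathbf 1$ to the constant coefficient of $F$ spreads weight $\eta$ per state uniformly over the circle. This weight belongs to fictitious copies with real starting times, and we call it *ballast*. Without it, $\Phi_{u,t}$ could be exponentially large at angles that carry almost no weight, and would then amplify rounding errors.

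Let $\eta_t$ be the largest power of two not exceeding $\varepsilon/(12nkt^3)$, with $\eta_t=0$ if $\varepsilon=0$. A tile that opens in round $\tau$ uses $\eta=\eta_{2\tau}$. Since $N\le\tau$, we have $\eta\le\eta_t$ in each of its rounds $t$ and in the round after it closes.

### 4.2 Prediction Algorithm

Let $[F]_m$ denote $F$ truncated to the powers $z^j$ with $|j|\le m$. Each open tile executes the procedure Run, which pauses once per round.

> **Algorithm 1.**
>
> Run$(B',F)$:
> 1. Set $F\leftarrow F+\eta\mathbf 1$.
> 2. If $B'=\{t\}$, *report* the constant coefficient of $F$, wait until $x_t$ and $c_t$ are known, and return $M_t$.
> 3. Otherwise let $B_1,B_2$ be the first and second half of $B'$, each of length $L$.
> 4. Set $\Phi_1\leftarrow$ Run$(B_1,[F]_{rL})$, and then $\Phi_2\leftarrow$ Run$(B_2,[\Phi_1F]_{rL})$.
> 5. Return $\Phi_2\Phi_1$.
>
> In round $t=1,2,\dots$:
> 1. Give each new copy $(h,t)$ the vector $\alpha_tw(h)\pi_h+2\eta_t\mathbf 1$.
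> 2. For each tile that opens now, form (5) from the stored vectors of its copies and start Run$(B,[F]_{rN})$.
> 3. Add $2\eta\mathbf 1$ to the report of each open tile. Normalise all these weights jointly, and predict with the corresponding mixture of productions.
> 4. Observe $x_t$ and compute $c_t$.
> 5. For each tile that now closes, returning $\Phi$, set $v(s)\leftarrow\Phi(\theta_s)v(s)+2\eta\mathbf 1$ for all $s\in S$.

Since $\Phi_1$ has degree at most $rL$, the truncation $[\Phi_1F]_{rL}$ depends only on $[F]_{2rL}$. So truncation never affects a report. By induction down the recursion, the report in exact arithmetic is
$$U_t=\sum_{s\in S}\Phi_{\tau,t}(\theta_s)v(s)+\eta\sum_{B'}\int_0^{2\pi}\Phi_{\min B',\,t}(\theta)\,\mathbf 1\,\frac{d\theta}{2\pi},\tag{6}$$
where $B'$ ranges over the blocks with $t\in B'\subseteq B$. Thus each block receives ballast when it begins and discards it when it ends. The report uses only outcomes before round $t$, so the algorithm is online.

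### 4.3 Loss Bound and Running Time

**Theorem 2.** *Let the experts in $\mathcal H$ have width at most $k$, and let $D=\sum_{h\in\mathcal H}D_h(T)$. Algorithm 1, which need not know $T$, has the following guarantees on the first $T$ rounds.*

*(a) With $\varepsilon=0$ it makes exactly the predictions of $\mathsf{FS}^{\mathsf{fr}}$, and so satisfies (1), using $\tilde O(k^3TD)$ arithmetic operations.*

*(b) With $0<\varepsilon\le1$ it can be run in finite precision, with slack $\varepsilon$, using $\tilde O(k^3TD)$ bit operations.*

If $T$ is known, we may replace $\varepsilon$ by $\varepsilon/T$ in (b). The *total* excess over (1) is then at most $\varepsilon$, and only the logarithmic factors change.

*Proof.* For $\varepsilon=0$, (6) is the sum of the vectors (3) over the copies in the tile. The predictions are therefore those of $\mathsf{FS}^{\mathsf{fr}}$. It remains to count operations and to analyse finite precision.

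*Operations.* Consider a tile of side $N$ and degree $r$. By Lemma 1, forming the truncation of (5) and evaluating the final $\Phi$ at all $\theta_s$ take $\tilde O(k^2(r+1)N)$ operations. To form $M_t$, evaluate the Chebyshev series of $A$ at the ages $t-s(\theta)+1$ for $O(r+1)$ equally spaced $\theta$, and apply an inverse FFT. This takes $\tilde O(k^2(r+1))$ operations per round. The products at each of the $\log_2N$ levels of Run take $\tilde O(k^3(r+1)N)$ operations.

Tiles that open by round $T$ close before round $2T$. By Lemma 2, the sum of $(r+1)N$ over these tiles is at most $12T(1+\log_2T)D$. The proof of that lemma also lists the candidates for the open tiles, so finding them takes $\tilde O(D)$ operations per round. This proves (a).

*Total weight.* Now consider a run in finite precision. The *ideal* value of a quantity inside a tile is its value in exact arithmetic, given the vectors actually stored when the tile opened and the actual probabilities $c_t$. From now on $U_t$ denotes the ideal report (6).

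Call the run *accurate through round $t$* if all reports, and all vectors entering tiles, in rounds up to $t$ were computed with entrywise error at most $\eta$ before $2\eta\mathbf 1$ was added. (For a new copy, read $\eta_t$ for $\eta$.) After the addition, each entry then exceeds its ideal value by between $\eta$ and $3\eta$.

Suppose this holds. Summing over the open tiles of all experts, let
$$W_t=\sum\mathbf 1^{\mathsf T}U_t,\qquad W_t^+=\sum\mathbf 1^{\mathsf T}G_tU_t,\qquad Y_t=\sum\mathbf 1^{\mathsf T}\bar U_t,$$
where $\bar U_t\ge U_t+\eta\mathbf 1$ are the unnormalised weights used for prediction. Put $\zeta_t=nkt\,\eta_t\le\varepsilon/(12t^2)$.

The definition of $c_t$ gives $\sum\mathbf 1^{\mathsf T}G_t\bar U_t=Y_t$. At most $nt$ tiles are open, so
$$W_t^+\le Y_t\le W_t+3\zeta_t .\tag{7}$$
At most $nt$ copies enter a tile in round $t$, and their upward rounding adds at most $3\zeta_t$. A tile of side $N$ starts at most $1+\log_2N\le N$ calls in a round, so new ballast adds at most $\zeta_t$. Discarding ballast only lowers the weight. Since $A$ is stochastic at real ages too,
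$$W_t\le(1-\alpha_t)W_{t-1}^++\alpha_t+4\zeta_t ,\tag{8}$$
with $W_0^+=0$. Together, (7) and (8) give
$$W_t,\;W_t^+,\;Y_t\;\le\;1+7\sum_{u\ge1}\zeta_u\;\le\;1+\varepsilon\;\le\;2.\tag{9}$$

All updates are nonnegative, and the stored vectors are only ever rounded upwards. So the ideal vector of each copy dominates $v_t(h,s)$. The left-hand side of (4) is therefore at most $W_t^+\le e^\varepsilon$, and an accurate run has slack $\varepsilon$.

*Precision.* We prove by induction that polylogarithmically many bits keep the run accurate. Suppose it is accurate through round $t-1$, and fix a tile. For a matrix or vector of Laurent polynomials, let $\|\cdot\|$ be the sum of the absolute values of all coefficients of all entries. This norm is submultiplicative, and truncation does not increase it. Put $K=2(2rN+1)/\eta$.

Let $\Phi$ be the ideal matrix returned for a block that ends in a round $u<t$. After the loss update of round $u$, the ballast of that block weighs at most $W_u^+\le2$. The transition that follows does not increase this weight. Hence
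$$\eta\int_0^{2\pi}\mathbf 1^{\mathsf T}\Phi(\theta)\mathbf 1\,\frac{d\theta}{2\pi}\le2 .$$
Every Fourier coefficient of a nonnegative function is bounded in absolute value by the constant one, so $\|\Phi\|\le K$. Similarly, $\bar U_u\ge\eta\mathbf 1$ and $Y_u\le2$ bound the entries of $G_u$ by $2/\eta$. As $c_u$ is a positive combination of inputs, $M_u$ can be computed to error $2^{-b}$ from inputs with $O(b+\log K)$ significant bits.

Perform each polynomial operation with additional error at most $2^{-b}$ in our norm. Suppose two factors have ideal norms at most $K$ and errors at most $E$, where $2^{-b}\le E\le1$. Then their computed product has error at most
$$2KE+E^2+2^{-b}\le4KE.$$
Choose $b=O((1+\log N)\log K)$ so large that $(4K)^{2\log_2N+2}\,2^{-b}\le\eta$.

A returned matrix involves at most $\log_2N$ nested products, and the stored vectors have norm at most $2$. So the vectors handed on after round $t-1$ are accurate. The new copies can be initialised accurately as well. This is all that (8) needs in round $t$, so $W_t\le2$.

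Every ideal $F$ formed up to round $t$ is thus a truncated Fourier series of a nonnegative vector measure of weight at most $2$. It follows that $\|F\|\le K$. A report involves at most $2\log_2N$ nested products, so the reports of round $t$ are accurate. This completes the induction.

Finally, $b$ is polylogarithmic in $kTD/\varepsilon$, since $r,n\le D$ and $N\le T$. Lemma 1 therefore turns the count in (a) into the same count of bit operations. ∎

### 4.4 Smooth Schedules

Call an EHMM of width $k$ *smooth of order $\beta$*, for an integer $\beta\ge1$, if its ages split into intervals with the following properties:

- Only $O(\log T)$ of the intervals meet $1{:}T$.
- On each interval the productions are fixed.
- On each interval $A$ extends to a function of real $a$ whose values are stochastic matrices, with $|A^{(\beta)}(a)|\le\beta!\,(C/a)^\beta$ entrywise.

Call it *analytic* if this holds for all $\beta$, with the same intervals, extension and constant $C\ge1$. We assume that the intervals are given, and that $A(a)$ can be evaluated to $b$ bits in time $\mathrm{poly}(b+\log a)$ per entry. Example 3.2 is analytic with $C=1$.

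**Corollary 1.** *Let $0<\varepsilon\le1$. For $n$ analytic experts of width $k$, slack $\varepsilon$ is attainable in $\tilde O(nk^3T)$ bit operations. For experts that are smooth of fixed order $\beta$, it is attainable in $\tilde O\big(nk^3T(kT/\varepsilon)^{1/\beta}\big)$ bit operations.*

*Proof.* Put $\delta_i=\varepsilon/(4k2^i(i+1)^2)$. Within the ages $[2^i,2^{i+1})$, cut the intervals into pieces of diameter at most $2^i\delta_i^{1/\beta}/C$. On each piece let $R$ interpolate $A$ at $\beta$ Chebyshev nodes; on a singleton let $R=A$. The interpolation error formula gives $|R-A|\le\delta_i$ entrywise. The columns of $R$ sum to one, because interpolation reproduces constants. Therefore
$$\hat A=\frac{R+\delta_i\mathbf 1\mathbf 1^{\mathsf T}}{1+k\delta_i}$$
is stochastic throughout the piece, and $\hat A\ge e^{-k\delta_i}A$.

Since $\sum_i2^ik\delta_i\le\varepsilon/2$, the resulting EHMM satisfies $\hat h(x_{s:t})\ge e^{-\varepsilon/2}h(x_{s:t})$ on every segment. Apply Theorem 2(b) to the experts $\hat h$, with slack $\varepsilon/2$.

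Range $i$ needs $O(\delta_i^{-1/\beta})$ cuts, which gives the second claim. In the analytic case use $\beta=\lceil\log_2(1/\delta_i)\rceil$ in range $i$. Then $O(1)$ cuts per range suffice, and $D_{\hat h}(T)=O(\log T\cdot\log(kT/\varepsilon))$. ∎

### 4.5 Wide Experts

The factor $k^3$ comes from multiplying matrices. For slowly varying schedules we can avoid it by running a small number of ordinary copies. The state set may then even be infinite. This covers the drifting-mean expert of Koolen and Van Erven with a decaying probability of drift.

**Theorem 3.** *Let $\kappa\ge1$, $\gamma\in[0,1]$ and $0<\varepsilon\le1$. Suppose that each expert has a countable state set, productions that do not depend on the age, and transitions whose entries all satisfy*
$$A_{q'q}(a-1)\,A_{q'q}(a+1)\ge e^{-\kappa a^{-2-\gamma}}A_{q'q}(a)^2\qquad(a\ge2).\tag{10}$$
*Then slack $\varepsilon$ is attainable while running only $O\big(\sqrt{\kappa/\varepsilon}\;t^{(1-\gamma)/2}\log^2(2t)\big)$ copies of each expert in round $t$.*

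Example 3.2 satisfies (10) with $\kappa$ depending only on $\gamma$. Indeed, $\log\lambda(a)$ is convex, and $\log(1-y\lambda(a))$ has second derivative $O(a^{-2-\gamma})$ uniformly in $y\in[0,1]$. For the rate $1/(a+1)$, the slowdown is thus $O(\varepsilon^{-1/2}\log^2T)$ for any number of base experts.

*Proof.* Label the copy started in round $s$ by $\sigma=s-1$. It has *level* $i$ if $\Delta=2^i$ is the largest power of two dividing $\sigma$. Copy $0$ has infinite level. Put
$$\nu_i=\big(16\kappa\,4^i(i+1)^2/\varepsilon\big)^{1/(1+\gamma)},\qquad N_i=\lceil\nu_i\rceil .$$
Run $\mathsf{FS}^{\mathsf{fr}}$ with one change. At the start of the round in which a level-$i$ copy $\sigma$ has age $N_i$, delete it and add half of its vector to each of the copies $\sigma\pm\Delta$.

The recipients have higher level. Since $\nu_i\ge4\Delta$ and $\nu_{i+1}\ge2\nu_i$, their ages $N_i\mp\Delta$ lie in $[1,N_{i+1})$. So both are present, and the total weight remains one.

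*Number of copies.* Copies of level $i$ are $2^{i+1}$ apart, and their ages are less than
$$\min(N_i,t)\le N_i^{(1+\gamma)/2}\,t^{(1-\gamma)/2}\le8\sqrt{\kappa/\varepsilon}\;2^i(i+1)\,t^{(1-\gamma)/2}.$$
Summing the resulting counts over $i\le\log_2t$ gives the stated number.

*Slack.* Fix an expert $h$, a segment $s{:}t$, and a state path $q_s,\dots,q_t$ of positive probability under the copy started in round $s$. Let
$$f_u(\sigma)=\prod_{j=u}^{t-1}A_{q_{j+1}q_j}(j-\sigma)$$
be the probability that copy $\sigma$ follows this path from round $u$ on.

Suppose that a level-$i$ copy $\sigma$ with $f_u(\sigma)>0$ is deleted in round $u$. By (10), an entry of $A$ that occurs in $f_u(\sigma)$ is positive at all ages. Let $g$ be its logarithm. For $a\ge N_i$,
$$g(a-\Delta)+g(a+\Delta)-2g(a)=\sum_{|j|<\Delta}(\Delta-|j|)\big(g(a+j-1)+g(a+j+1)-2g(a+j)\big)\ge-8\kappa\Delta^2a^{-2-\gamma},$$
because $a+j\ge a/2$. The sum of these lower bounds over $a\ge N_i$ is at least $-16\kappa\Delta^2N_i^{-1-\gamma}\ge-\varepsilon/(i+1)^2$. By the inequality of arithmetic and geometric means,
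$$\tfrac12f_u(\sigma-\Delta)+\tfrac12f_u(\sigma+\Delta)\ge e^{-\varepsilon/(2(i+1)^2)}f_u(\sigma).$$

Weight only moves to higher levels, and only finitely many levels are deleted by round $t$. Downward induction on $i$ now shows that a unit of weight in a level-$i$ copy $\sigma$ follows the rest of the path, summed over all later splits, with probability at least
$$f_u(\sigma)\exp\Big(-\sum_{j\ge i}\frac{\varepsilon}{2(j+1)^2}\Big)\ge e^{-\varepsilon}f_u(\sigma).$$
The loss updates along the path and the factors $1-\alpha_u$ are the same in all copies. Summing over paths, the total weight after the loss update of round $t$ is at least $e^{-\varepsilon}$ times the left-hand side of (4). As this total is one, (4) follows. ∎

## 5 A Matching Lower Bound

The *orthogonal vectors* problem gives two lists of $m$ vectors in $\{0,1\}^d$, and asks whether some vector of the first list is orthogonal to some vector of the second. We take $d=\lceil\log^2m\rceil$. The *orthogonal vectors hypothesis* says that no randomised algorithm solves it in time $O(m^{2-c})$ for a constant $c>0$. It follows from the randomised strong exponential time hypothesis (Williams, 2005).

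Take one expert of constant width with $D_h(T)\le T^\rho$, and let $\alpha=1/T$. Against references with two segments, Theorem 2 gives regret $\log T+O(1)$ in time $\tilde O(T^{1+\rho})$.

**Theorem 4.** *Fix $0\le\xi<\delta\le\rho\le1$. Suppose that an algorithm is given $T$ and a description of size at most $T^\rho$ of an EHMM with width four, nine base experts and three possible outcomes. Suppose that it always outputs its predicted probabilities in total time $O(T^{1+\rho-\delta})$, and that it has regret at most*
$$R=(1+\xi)\log T+O(1)$$
*against every freezing reference with two segments. Then the orthogonal vectors hypothesis is false. The same holds if the algorithm is randomised and meets the regret bound with probability at least $1/2$ on each fixed input.*

In the proof, each copy of the expert tests pairs of vectors. When it finds an orthogonal pair, it bets on a short tag followed by a special outcome $\#$. We feed the algorithm random bits. It has to reserve probability for $\#$ whenever such a bet has just succeeded, but it can afford to do so only rarely. Its predictions therefore tell us which pairs to check.

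*Proof.* Put
$$l=\lceil\tfrac12(\delta+\xi)\log_2m\rceil,\qquad L=d+l+1,\qquad J=\lfloor(m^\rho-1)/L\rfloor .$$
For large $m$ we have $2^l\le J$. Split the first list into $\tilde O(m^{1-\rho})$ groups of $J$ vectors, repeating vectors if necessary. We test one group $y_1,\dots,y_J$ against the second list $z_1,\dots,z_m$. Let $\mathrm{tag}(i)\in\{0,1\}^l$ be the binary representation of $i$ modulo $2^l$.

The outcomes are $0$, $1$ and $\#$, and $T=(J+m)L$. Both rounds and ages are divided into *frames* of length $L$. A frame consists of $d$ *test* steps, then $l$ *tag* steps, then one *alarm* step.

*The EHMM.* Assign a letter $y\in\{0,1\}$ to each age up to $JL$, so that frame $i$ spells the word $y_i\,\mathrm{tag}(i)\,0$. The states are pairs $(q,q')\in\{0,1\}^2$, and the initial distribution is uniform. A transition into a test step replaces $(q,q')$ by $(q',q'')$, where $q''$ is a fresh uniform bit. All other transitions are the identity.

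At an age with letter $y$, state $(q,q')$ follows a base expert named $(q,q',y)$. After age $JL$ the transitions are the identity, and all states follow a ninth base expert, which is uniform on $\{0,1\}$. This description has size at most $JL+1\le T^\rho$.

*The advice.* In the first $J$ frames of rounds, all base experts are uniform on $\{0,1\}$. In frame $J+j$, base expert $(q,q',y)$ predicts as follows.

- In test step $\mu$, held in round $t$, let $f=0$ if $\mu=1$, and $f=q\oplus x_{t-1}$ otherwise. Predict the bit $q'\oplus\big(f\vee(y\wedge z_j[\mu])\big)$ with certainty.
- Let $x^*$ be the outcome of the last test step. If $q'\ne x^*$, predict uniformly on $\{0,1\}$ for the rest of the frame.
- If $q'=x^*$, predict $y$ with certainty in the tag steps, and $\#$ with certainty in the alarm step.

Once a $\#$ has occurred, all nine base experts predict $\#$ instead. The advice is thus a function of the past outcomes.

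Consider a copy that is in its own frame $i$ during frame $J+j$ of the rounds. In each test step $q'$ is a fresh uniform bit, so either binary outcome has probability $1/2$. By induction on $\mu$, the states that survive test step $\mu$ satisfy
$$q'\oplus x_t=\bigvee_{\mu'\le\mu}\big(y_i[\mu']\wedge z_j[\mu']\big).$$
So after the tests, $q'=x^*$ exactly if $y_i\perp z_j$. If the vectors are not orthogonal, the copy predicts uniformly on $\{0,1\}$ throughout the frame. If they are, it gives probability one to the continuation $\mathrm{tag}(i)\,\#$.

*What the regret bound forces.* Run the algorithm on uniformly random binary outcomes, and let
$$Z_t=2^{t-1}\Big(\prod_{u<t}p_u(x_u)\Big)\,p_t(\#).$$
For fixed internal randomness, the algorithm defines a distribution on outcome sequences. The expectation of $Z_t$ is the probability, under this distribution, that the first $\#$ occurs in round $t$. Hence
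$$\mathbb E\sum_{t\le T}Z_t\le1.\tag{11}$$

Suppose there is an orthogonal pair $(y_i,z_j)$, and choose one with $j$ minimal. Let $t$ be the alarm round of frame $J+j$. With probability $2^{-l}$, the tag steps of this frame spell $\mathrm{tag}(i)$. In that event, consider the data $x_{<t}\#\cdots\#$, and the reference whose second segment begins with frame $J+j-i+1\ge2$.

The copy on the first segment predicts uniformly throughout that segment. By the minimality of $j$, so does the second copy until the tag steps of frame $J+j$. From then on it gives probability one to every outcome. The reference therefore has probability $2^{-(t-1-l)}$.

The algorithm's predictions up to round $t$ are the same on these data as in our run. So the regret bound implies
$$Z_t\ge2^le^{-R}.\tag{12}$$
Allowing for the algorithm's randomness, the correct tag and (12) occur together with probability at least $2^{-l-1}$.

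*Finding the pair.* In each alarm round compute $Z_t$ to within a factor two, for which $O(\log T)$ significant bits per prediction suffice. If the result in frame $J+j$ is at least $2^{l-1}e^{-R}$, compare $z_j$ directly with every $y_i$ whose tag was just observed. There are at most $2J/2^l$ such vectors. By (11), the expected number of frames that trigger this comparison is at most $4e^R/2^l$.

Repeat the run $10\cdot2^l$ times independently. If an orthogonal pair exists, then by (12) we find one with probability at least $1-e^{-5}$. We never report a false pair. The expected time per group is
$$\tilde O\big(2^lm^{1+\rho-\delta}+e^RJ/2^l\big)=\tilde O\big(m^{1+\rho-(\delta-\xi)/2}\big).$$
Over all groups it is $\tilde O(m^{2-(\delta-\xi)/2})$. Stopping at ten times this bound gives a bounded-error algorithm that contradicts the hypothesis. ∎

For $\rho=1$, the hypothesis thus implies that the freezing bound requires time $T^{2-o(1)}$. On the same EHMMs, $\mathsf{FS}^{\mathsf{sl}}$ attains the sleeping bound with $O(T)$ arithmetic operations.

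## 6 Conclusion

We returned to the case in which the freezing algorithm of Koolen and Van Erven is slower than fixed share by a factor $T$. For experts of bounded width we reduced this factor to the size of a piecewise polynomial description of their age dependence, up to logarithms. The slowdown is then polylogarithmic for doubling schedules and, with arbitrarily small slack, for analytic decreasing rates. Under the orthogonal vectors hypothesis, no algorithm with the same regret has a polynomially better dependence on that size.

### 6.1 Discussion and Future Work

**Varying the Switching Rate.** The proofs of (2) never use that $\alpha_t$ is constant for $t\ge2$. The algorithms therefore also work with a rate such as $\alpha_t=1/t$, which needs no tuning.

**Width.** Theorem 2 has a factor $k^3$ where the forward algorithm has at most $k^2$, so the original algorithm remains preferable where it was already fast. Theorem 3 avoids the extra factor, but uses polynomially many copies when $\gamma<1$. We do not know whether all analytic schedules allow a polylogarithmic slowdown that is independent of the width.

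**Latency and Memory.** Theorem 2 bounds the total time. A round in which a large tile closes is expensive, and one vector per copy is still stored. We have not optimised the logarithmic factors.

**Larger Regret.** Theorem 4 shows that, for general experts, near-linear time essentially requires at least doubling the $\log T$ cost of a switch. It leaves open whether a larger multiple of $\log T$ can be attained in subquadratic time.
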